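# Exact Regular Abstractions for Comparison-Based Array Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular abstraction verifies an array system by overapproximating it with a string rewriting system over a finite alphabet. It relies on user-supplied predicates, and suitable predicates need not exist. We determine when the approach can be made complete. We consider systems that have finite-alphabet control, access their arrays in a translation-invariant pattern, and compare, copy and choose integers without doing arithmetic on them. The answer depends on whether the access pattern lets two values overtake each other. If it does not, we compute, without predicates, a fair regular transition system with one letter per array position that satisfies exactly the same ω-regular safety and liveness properties. The construction rests on planar duality. If it does, no algorithm that generates sound abstractions with one letter per position is complete, even for safety, and even when an oracle checks each abstraction. Two regular systems still suffice in that case: verification reduces exactly to trace inclusion between them.

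## 1 Introduction

Array systems model both programs over arrays and protocols with arbitrarily many processes. They are unbounded in two ways, since neither the number of positions nor the values stored in them are bounded. Regular model checking [3] deals with the first by representing states as words. It applies directly only when each position holds finitely many values.

Hong and Lin [10] proposed to remove the second source of infinity by *regular abstraction*. The user supplies indexed predicates such as $a[i]<a[i+1]$, and each array position is replaced by their truth values. A regular model checker then analyses the resulting string rewriting system. The method is sound for safety and liveness, and it verified sorting programs and ring protocols. Hong and Lin name the automatic generation and refinement of predicates as the next step.

This raises a more basic question. When can an algorithm always find a finite-alphabet abstraction that loses nothing? The undecidability of parameterized verification does not settle this, because the finite-alphabet problem is undecidable too.

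**Contributions.** We answer the question for *comparison-based* systems. These compare, copy and nondeterministically choose integers, under an arbitrary regular finite-alphabet control. We classify them by a translation-invariant *architecture*, which says which values may be compared or copied in one step. An architecture is *single-lane* if, roughly, its unbounded parts are rings along which values cannot pass each other. An example is a ring with one integer per process, where processes read their neighbours and move one at a time.

- Every single-lane system has a computable **exact regular abstraction** (Theorem 5.4). It uses one letter per position and one step per step, and it satisfies the same ω-regular properties at every size. This includes properties that depend on the discreteness of the integers or on the uniqueness of process identifiers.
- The condition is **necessary** (Theorem 6.2). Every other architecture has a system without an exact regular abstraction. Moreover, every sound refinement procedure that uses one letter per position fails on some safe system, whether or not it is based on predicates.
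- For **every** architecture, verification reduces exactly to trace inclusion between two regular transition systems with one letter per position (Theorem 6.3).

| | Hong and Lin [10] | Theorem 5.4 | Theorem 6.3 |
|---|---|---|---|
| Data | difference arithmetic | comparisons | comparisons |
| Access | singly indexed formulae | single-lane | any architecture |
| Predicates | supplied by the user | none | none |
| Target problem | regular model checking | regular model checking | trace inclusion |
| Guarantee | sound | sound and complete | sound and complete |

*Table 1. Three reductions from array systems to finite alphabets.*

Completeness here concerns the reduction. We do not claim that a model checker terminates on its output.

The order type of $n$ integers takes $\Theta(n\log n)$ bits, while a word of length $n$ holds $O(n)$ bits. Our abstraction therefore cannot store the order type. It guesses, row by row, a certificate that the comparisons made along the whole run are consistent. In a single-lane system these comparisons form planar graphs, and we show that a bounded number of bits per vertex suffices. This extends a theorem of Borchert and Reinhardt [2] on acyclic grid graphs; Section 8 gives a comparison.

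## 2 An illustrative example

Consider a ring of $n$ integers. In each step, a process $i$ with $a[i]>a[i-1]$ replaces its value by any $v$ with $a[i-1]\le v<a[i]$. The system terminates, because the sum decreases and the minimum does not.

No finite set of indexed predicates proves this. Already for $n=3$ there are arbitrarily long executions. The abstraction has finitely many states of that size, so it contains a reachable cycle of moves.

Now draw a run with one vertex for each cell at each time, placing time $t$ on a circle of radius $t+1$. Join two vertices when the run compares them, and label the edge with the outcome. No edges cross. A labelling can be spurious for two reasons. It may contain a contradictory cycle such as $x<y=z<x$. Or it may force infinitely many values into a bounded interval, which is possible over $\mathbb Q$ but not over $\mathbb Z$.

If only equality were tested, planarity would give a short solution. Contract the equality edges of a consistent labelling. The result is loopless and its finite subgraphs are planar. By the Four Colour Theorem and compactness, four data values realize the same tests.

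For order tests no finite set of values is enough, so we look at level curves. In a consistent labelling, each strict edge is crossed by a curve that separates smaller values from larger ones. There are too many such curves to record, but we shall see that two spanning forests of the dual graph can replace them. Fairness conditions then exclude the second kind of spurious behaviour.

## 3 Preliminaries

**Regular sets of traces.** A *trace of size $n$* over a finite alphabet $\Sigma$ is an infinite sequence of words in $\Sigma^n$. A *fair regular transition system* has a finite alphabet, regular sets $I$ and $F$ of words, and a regular length-preserving relation $T$. A *fair path* starts in $I$, follows $T$, and visits $F$ infinitely often. A set of traces is *regular* if it is the image of the fair paths of such a system under a letter-to-letter map.

Regular sets are effectively closed under union, intersection and letter-to-letter maps. At each size they are ω-regular. An ultimately periodic member is always the image of an ultimately periodic fair path.

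To prove regularity, we annotate a trace with extra letters, called a *certificate*, and impose *local conditions*. These are monadic second-order conditions on the first word, or on every window of a fixed number of consecutive words. They translate effectively into automata. We may also require that a marker occurs infinitely often.

**Architectures.** An *architecture* consists of:

- a finite nonempty set $A$ of arrays;
- finitely many *links* $(a,b,d)\in A\times A\times\mathbb Z$, some of which are *swap links*;
- finitely many global *registers*, some of which are *writable*.

The *cell graph* $G_n$ has the cells $a[i]$, with $i\in\mathbb Z/n$, as vertices. A link $(a,b,d)$ joins $a[i]$ to $b[i+d]$ whenever these cells differ. Edges that come from swap links are *swap edges*. The graph $G_\infty$ is defined in the same way with $i\in\mathbb Z$.

Write $x$ and $x'$ for the values of a cell before and after a step. An *observation* of the step chooses, for each edge $xy$ that is not a swap edge, one of the two *diagonals* $(x,y')$ and $(y,x')$. It then reports the outcome ($<$, $=$ or $>$) of comparing:

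- $x$ with $x'$, for each cell $x$;
- $x$ with $y$, $x'$ with $y'$, and the ends of the chosen diagonal, for each edge $xy$, where a swap edge has both diagonals;
- the old and new value of each register with every other old and new value.

A register $z$ that is not writable must satisfy $z=z'$. An observation is a word of length $n$ over a finite alphabet $\Delta$.

**Array systems.** A *system* $S$ has a finite control alphabet $\Sigma$ and regular languages $\mathit{Init}\subseteq\Sigma^+$ and $\mathit{Step}\subseteq(\Sigma\times\Delta\times\Sigma)^+$. A state consists of a control word of length $n$ and an integer for each cell and register.

A *run* is an infinite sequence of states, together with a truthful observation $o_t$ of each step. Its control words must satisfy $w_0\in\mathit{Init}$ and $(w_t,o_t,w_{t+1})\in\mathit{Step}$, where the three words are read in parallel. Halting is modelled by idling. The initial data are arbitrary, unless $S$ is declared to have *unique identifiers*, in which case the cells start with pairwise distinct values.

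The trace of a run is the sequence of pairs $(w_t,o_t)$, and $\mathrm{Tr}(S)$ is the set of these traces. Dropping the requirement that observations be truthful gives a regular superset, the *skeleton* $\mathrm{Sk}(S)$.

Control words can hold bounded index variables and finite-valued arrays, and guards may quantify freely over positions. An access $b[p]$ at a pointer $p$ can be modelled by a writable register that is required to equal $b[p]$. A data parameter, or the constant $0$, is a read-only register.

**Definition 3.1 (Single-lane architecture).** An architecture is *single-lane* if it has no writable register, and no infinite component of $G_\infty$ contains a swap edge or a cell with three or more neighbours.

**Definition 3.2 (Exact regular abstraction).** An *exact regular abstraction* of $S$ is a regular set $\mathcal A\supseteq\mathrm{Tr}(S)$ whose ultimately periodic members all belong to $\mathrm{Tr}(S)$.

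We cannot ask for equality, because integer traces need not form an ω-regular set even at a fixed size [5]. The definition is nevertheless enough for verification.

**Proposition 3.3.** *Let $\mathcal A$ be an exact regular abstraction of $S$, and let $\varphi$ be a set of traces that is ω-regular at each size. For every $n$, all traces of $S$ of size $n$ lie in $\varphi$ if and only if all members of $\mathcal A$ of size $n$ do.*

*Proof.* If $\mathcal A\setminus\varphi$ has a member of size $n$, it has an ultimately periodic one, which is a trace of $S$. The converse follows from $\mathrm{Tr}(S)\subseteq\mathcal A$. ∎

This covers first-order temporal properties, with fairness assumptions, whose quantifiers range over positions and whose atoms refer to control words and observations.

**Comparison graphs.** The *comparison graph* $\Gamma^+$ of a trace has a vertex for each cell and register at each time. The vertices at time $t$ form *row $t$*. Each reported comparison gives an *equality edge* or a *strict edge*. We write $\Gamma$ for the subgraph on the cells.

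A strict edge gives an *arc* from its smaller end to its larger end, and an equality edge gives arcs in both directions. Paths along arcs are *ascending*, and paths against arcs are *descending*. A *strict cycle* is an ascending cycle that contains a strict edge. An *equality class* is a connected component under equality edges. A *solution* assigns values to the vertices in accordance with all labels. Thus $\mathrm{Tr}(S)$ consists of the members of $\mathrm{Sk}(S)$ that have an integer solution, with distinct initial values if required.

A rational solution exists if and only if there is no strict cycle. Indeed, without a strict cycle the arcs generate a partial order on the equality classes, and a linear extension of this order embeds in $\mathbb Q$.

A *ray* is an infinite directed path without repeated nodes. The following lemma is a form of the breakpoint construction [16].

**Lemma 3.4.** *Suppose that each trace determines a directed graph with boundedly many nodes per position of each word, whose arcs are locally definable and join nodes of the same word or of consecutive words. Then the traces whose graph has no ray form a regular set.*

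*Proof.* The certificate marks infinitely many times, including $0$, and selects some nodes at unmarked times. For consecutive marked times $s<s'$, take all nodes up to time $s$ together with the selected nodes between $s$ and $s'$. We require that no arc leaves this set, which is a local condition. Every node then lies in a finite set that no arc leaves, so there is no ray.

Conversely, if there is no ray, König's lemma shows that each node reaches only finitely many nodes. Given $s$, select the later nodes that are reachable from nodes up to time $s$, and choose $s'$ beyond them. ∎

## 4 Certificates for rings

In this section, $\Gamma$ is the comparison graph of one cycle of at least three cells without swap edges. We assume that comparisons reported in two consecutive steps agree, and we merge their edges.

Draw row $t$ on the circle of radius $t+1$. The faces are then the disc inside row $0$ and triangles. Give the disc *height* $0$. Each square between rows $t$ and $t+1$ is split by its diagonal into an inner triangle, of height $2t+1$, and an outer triangle, of height $2t+2$. Every face has a neighbour of the next height.

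We call vertices, edges and faces *elements*. For a finite set $X$ of elements, let $\chi(X)$ be its number of vertices and faces minus its number of edges.

### 4.1 Pairings

A *pairing* partitions the elements into pairs, each consisting of an edge and an incident vertex or face. A vertex *points* to the other end of its edge, and a face points to the face across its edge. Pairings are the matchings of Temperley's bijection [13]. The next lemma adapts the standard argument to our infinite graph.

**Lemma 4.1.** *(a) The pointers of a pairing form no cycle. (b) Every acyclic choice of pointers for all faces extends to a pairing. The same holds for vertices.*

*Proof.* (a) Suppose that vertex pointers form a cycle. Its vertices and edges are paired with each other, so the set $X$ of elements strictly inside it is a union of pairs. Hence $\chi(X)=0$, whereas Euler's formula gives $\chi(X)=1$. For face pointers, argue in the dual graph.

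(b) Let $U$ be the spanning subgraph formed by the edges that no face uses. It has no cycle, because the pointer path from a face inside a cycle would have to cross that cycle.

It also has no finite component. Otherwise, the edges leaving that component would form a finite nonempty dual subgraph with even degrees, and so would contain a dual cycle of used edges. Since each face uses only one edge, this would be a pointer cycle.

So each component of $U$ is an infinite, locally finite tree. Choose a ray in it and direct all its edges towards the end of that ray. Pair each vertex with its outgoing edge. The statement for vertices is dual. ∎

### 4.2 Contours

A *patch* is a maximal set of faces connected across strict edges. Colour vertices and equality edges black, and colour faces and strict edges white.

In the barycentric subdivision of $\Gamma$, each small triangle joins a vertex, an edge and a face. Exactly two of its sides therefore have ends of different colours. Join the midpoints of these two sides. The resulting segments form disjoint simple curves, which we call *contours*.

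Each contour has a black side and a white side, and its white side runs along a single patch. The contours of a finite patch bound a compact connected region. They are therefore closed, and exactly one of them, the *outer* contour, has its white side inside.

In a pairing, an *exit* is a face paired with an equality edge, and an *entry* is a vertex paired with a strict edge. These are exactly the pairs that contours cross.

**Lemma 4.2.** *Suppose that a closed contour crosses $p$ exits and $q$ entries of a pairing. Then $p-q=1$ if its white side is inside, and $q-p=1$ if its black side is inside.*

*Proof.* Let $X$ be the set of elements inside the contour. Whenever a black and a white element are incident, the black one has the smaller dimension. If the black side is inside, $X$ therefore contains the ends of its edges and the sides of its faces. It is connected, and it contains everything that it encloses. So $\chi(X)=1$ by Euler's formula. If the white side is inside, the same argument applies in the dual graph.

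Pairs within $X$ contribute $0$ to $\chi(X)$. With the black side inside, a crossed entry contributes $1$ and a crossed exit contributes $-1$. With the white side inside, the signs are reversed. ∎

### 4.3 Correctness of the certificate

Each strict edge, directed from its smaller end to its larger end, has a left face and a right face. Its *dual arc* runs from the left face to the right face.

**Proposition 4.3.** *The graph $\Gamma$ has no strict cycle if and only if there are pairings $\mu^+$ and $\mu^-$ such that:*

1. *face pointers across strict edges follow the dual arcs in $\mu^+$ and oppose them in $\mu^-$;*
2. *$\mu^+$ and $\mu^-$ have the same exits;*
3. *no contour crosses both an exit and an entry of $\mu^+$;*
4. *every patch that has an exit is finite.*

*Proof.* Suppose that the pairings exist. By (3) and Lemma 4.2, the outer contour of a finite patch crosses exactly one exit, and its other contours cross none. So every finite patch has exactly one exit. By (4), infinite patches have none.

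Assume that $C$ is a simple strict cycle. All dual arcs that cross $C$ do so from the same side. Let $W$ be the patch containing the two faces of some strict edge of $C$.

- If $W$ is infinite, take a face of $W$ inside $C$. By Lemma 4.1(a), its pointer paths in both pairings leave the inside of $C$.
- If $W$ is finite, let $r$ be the face with the exit, and take a face of $W$ that $C$ separates from $r$. By (2) and Lemma 4.1(a), its pointer paths in both pairings reach $r$.

In both cases, two paths start on the same side of $C$ and reach the other side across strict edges only. One follows dual arcs and the other opposes them. This is impossible.

Conversely, suppose that $\Gamma$ has a rational solution. For a threshold $\theta$, consider the edges with one end at most $\theta$ and the other end above $\theta$. Around any face, upward and downward crossings of $\theta$ alternate. So the dual arcs of these edges enter and leave each face equally often, and the same holds for each finite set of faces. Every dual arc arises from some threshold. Hence a finite set of faces has an entering dual arc if and only if it has a leaving one.

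It follows that if only finitely many faces are reachable from a face along dual arcs, then they form its whole patch. So finite patches are strongly connected, and every face of an infinite patch starts a ray. Both facts also hold with the dual arcs reversed.

We now choose the face pointers of $\mu^+$.

- In a finite patch, choose a face $r$ of greatest height and point it to a neighbour of the next height. This neighbour is in another patch, so the pointer is an exit. Point the other faces along shortest directed paths to $r$.
- In an infinite patch, enumerate the faces. From the first face without a pointer, assign pointers along a ray, stopping if the ray meets a face that already has one. Repeat.

There is no pointer cycle within a patch. Each exit leads to an infinite patch or to a patch of greater maximal height, so there is no pointer cycle at all. Lemma 4.1(b) gives $\mu^+$. Construct $\mu^-$ in the same way, with the dual arcs reversed and the same exits. Conditions (1), (2) and (4) hold.

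For (3), take the exit of a finite patch and continue through faces of increasing height. This route goes to infinity and never returns to the patch. So the contour that crosses the exit is the outer one. It crosses exactly one exit, and hence no entry by Lemma 4.2. ∎

## 5 Computation of exact abstractions

Fix a single-lane architecture, and let $D$ bound the absolute offsets of its links. A component of $G_\infty$ that contains two cells of the same array is invariant under a nonzero shift. So finite components have at most $|A|$ cells, and infinite components are two-way infinite paths. For $n>2D$, reduction modulo $n$ preserves degrees and maps components onto components. Hence each component of $G_n$ is either *small*, with at most $(2D+1)|A|$ cells, or else a cycle without swap edges. We call the latter components *rings*. Components and their kinds are definable in monadic second-order logic.

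We first *normalize* a trace. In each small component, we guess the outcome of every comparison within two consecutive rows, and add the corresponding edges. We require that comparisons reported twice agree. In each step, we also require that the labels form a total preorder on the old and new registers together with the vertices of any one small component, or together with the ends of any one edge.

These conditions are local. Every solution of a trace is a solution of some normalization. Since the registers are read-only, we merge the copies of each register into one vertex.

### 5.1 Rational solutions

**Proposition 5.1.** *The normalized traces without strict cycles form an effectively regular set.*

*Proof.* The position of a vertex relative to the registers never decreases along an arc. So all vertices of an ascending cycle through a register are equal to that register, and the cycle has no strict edge. A small component has no strict cycle either, since by density we can choose rational values for it row by row. It remains to certify the conditions of Proposition 4.3 on each ring.

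Guess an orientation of each ring and keep it fixed. This determines left and right. Every position of a word accounts for boundedly many elements, where the initial disc of a ring is assigned to its first cell. Being a pairing is a local condition, and so are (1) and (2).

For (3), give each small triangle of the subdivision a bit that is constant along contours. Require the bit to be $1$ at exits and $0$ at entries.

For (4), flag a set of faces that contains all faces with exits and is closed under adjacency across strict edges. Use Lemma 3.4 to forbid rays of flagged faces across strict edges. ∎

### 5.2 Integer solutions

A *layering* consists of a map $\ell$ from the vertices of $\Gamma^+$ to $\{-1,0,1\}$ and a set $E$ of vertices of $\Gamma$, such that:

- (L1) $\ell$ never decreases along an arc, and it is $0$ on $E$ and on the registers;
- (L2) every vertex of $E$ lies in an infinite equality class of $\Gamma$;
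- (L3) $\Gamma-E$ has no descending ray within layers $0$ and $1$, and no ascending ray within layers $-1$ and $0$.

An infinite equality class of $\Gamma$ meets every sufficiently late row. So there are at most $N=|A|n$ such classes.

**Lemma 5.2.** *There is an effectively regular set of normalized traces that contains all those with an integer solution, and whose ultimately periodic members all have an integer solution.*

*Proof.* We require the certificate of Proposition 5.1 and a certified layering. Condition (L1) is local, and Lemma 3.4 handles (L3). We certify (L2) as follows.

- In a small component, each vertex of $E$ must have an equality edge to a vertex of $E$ in the next row.
- In a ring, there must be a pairing in which each vertex of $E$ points along an equality edge to a vertex of $E$. This implies (L2) by Lemma 4.1(a).

*A solution gives a certificate.* Given an integer solution, let $E$ be the union of the infinite equality classes of $\Gamma$. Choose $B$ such that all values of $E$ and of the registers lie in $[-B,B]$. Put a vertex in layer $-1$, $0$ or $1$ according to whether its value is below, in or above this interval. A ray violating (L3) would have eventually constant values. It would then lie eventually in an infinite equality class, and hence in $E$, a contradiction.

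In a small component, an infinite class that meets a row also meets the next one, and normalization supplies the required equality edge. In a ring, choose acyclic pointers within each infinite class by following rays, as in Proposition 4.3. Point every other vertex to the same cell in the next row. These pointers are acyclic, so Lemma 4.1(b) gives the required pairing.

*A periodic certificate gives a solution.* An ultimately periodic member has an ultimately periodic certificate. Let $\pi$ be a common period, and let $M$ be the set of vertices of $\Gamma-E$ in layer $0$.

Consider a simple ascending path in $M$ within the periodic part. If it has more than $N\pi$ vertices, two of them are translates of each other by a nonzero multiple of $\pi$. Repeating the subpath between them forwards in time gives an ascending or descending walk through infinitely many vertices of $M$. This contradicts (L3). Only finitely many vertices precede the periodic part, so all simple ascending paths in $M$ have bounded length.

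The set $E$ and the registers meet only finitely many equality classes. Since there is no strict cycle, an ascending path has no strict edge between two visits to the same class. Consequently, some $K$ bounds the number of strict edges on ascending paths in layer $0$ of $\Gamma^+$.

For $v$ in layer $0$ or $1$, let $h(v)$ be the greatest number of strict edges on an ascending path that ends at $v$ and stays in its layer. For $v$ in layer $-1$, use paths that start at $v$. In layers $\pm1$ these numbers are finite, by (L3) and König's lemma. Set

$$p(v)=\begin{cases}-1-h(v)&\text{if }\ell(v)=-1,\\ h(v)&\text{if }\ell(v)=0,\\ K+1+h(v)&\text{if }\ell(v)=1.\end{cases}$$

This respects the labels within each layer. By (L1), it also respects the labels between layers. ∎

### 5.3 Unique identifiers

Uniqueness constrains all pairs of initial cells, so it is not a planar constraint. We express it by a second use of the certificate.

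**Lemma 5.3.** *The normalized traces without strict cycles in which the cells of row $0$ lie in distinct equality classes of $\Gamma^+$ form an effectively regular set. If such a trace has an integer solution, it has one with distinct initial cell values.*

*Proof.* Suppose that two initial cells share a class. If the class contains a register, both cells are reported equal to it. If they lie in one small component, they are reported equal to each other. Local conditions exclude these cases. The remaining case is an equality path within one ring.

For each ring, guess a second labelling of the same edges in which every equality edge is still an equality edge. Require that it has no strict cycle, using the certificate of Proposition 5.1. Require also that row $0$ increases strictly around the ring, except at one edge.

A solution of the second labelling is constant on the original classes of the ring and injective on row $0$. So the initial cells lie in distinct classes. Conversely, if they do, give the class of the $i$th cell of the ring the value $i$, and give all other classes the value $0$. This induces a suitable second labelling.

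Finally, choose a map $\delta$ into $\{0,\dots,N\}$ that is constant on the classes of $\Gamma^+$ and injective on the initial cells. If $p$ is an integer solution, then so is $(N+1)p+\delta$, and its initial cell values are distinct. ∎

### 5.4 The abstraction

**Theorem 5.4 (Exactness).** *Given a system over a single-lane architecture, with or without unique identifiers, one can compute an exact regular abstraction of it.*

*Proof.* Take the set of Lemma 5.2. If the system has unique identifiers, intersect it with the set of Lemma 5.3. Erase the comparisons guessed during normalization, and intersect the result with $\mathrm{Sk}(S)$.

This regular set contains $\mathrm{Tr}(S)$. Each of its ultimately periodic members comes from an ultimately periodic normalized trace. By the two lemmas, that trace has an integer solution of the required kind. ∎

The certificate depends only on the architecture and on whether identifiers are unique. If the violations of a property form a regular set, it remains to check that a fair regular transition system has no fair path. Since there are finitely many words of each length, this reduces to regular safety checking [18].

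## 6 Systems in which values overtake

### 6.1 The dichotomy

Outside the single-lane case, $O(n)$ cells provide $\Omega(n\log n)$ bits of usable memory.

**Lemma 6.1.** *Fix an architecture that is not single-lane. From a nondeterministic Turing machine $M$ that uses space $o(n\log n)$ on input $1^n$, one can compute a system $S_M$ and a regular set $\mathit{Acc}$ of control words with the following properties.*

1. *If a run of size $n$ reaches $\mathit{Acc}$ in $t$ steps, then $M$ accepts $1^n$ in at most $t$ steps.*
2. *For all sufficiently large $n$, if $M$ accepts $1^n$, then some run of size $n$ reaches $\mathit{Acc}$.*

*The system only copies and swaps data, and tests them for equality.*

*Proof.* The control word can simulate a linear-space machine, which directs data operations by marking cells. We find $m=\Omega(n)$ *memory cells* such that any one can be copied to, or compared with, any other without changing the rest of the memory.

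If there is a writable register, take the cells of one array and route values through the register.

Otherwise, some infinite component of $G_\infty$ contains a swap edge or a cell with three neighbours. This component is invariant under a nonzero shift. So, for large $n$, one component of $G_n$ contains $\Omega(n)$ disjoint translates of that edge or of that three-edge star.

If there are stars, extend them to a spanning tree of the component. The tree has $\Omega(n)$ leaves. Use the leaves as memory, and route values through the inner nodes.

If there are none, the component is a cycle. Cut it into a path that contains $\Omega(n)$ disjoint swap edges $x_jy_j$, with $x_j$ before $y_j$. Use the cells $x_j$ as memory. A travelling value passes $x_j$ in three steps: copy the stored value to $y_j$, copy the travelling value to $x_j$, and swap. It passes in the other direction by a swap followed by two copies.

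In each case, the control computes the layout in linear space. It then reserves $k=\lfloor m/2\rfloor$ memory cells as a dictionary and tests that their values are distinct. If the test fails, or if $n$ is too small, the system idles.

Each of $k$ further cells now stores $\lfloor\log_2 k\rfloor$ bits. It is written by copying a dictionary entry, and read by comparison with the entries. This gives a tape of $\Omega(n\log n)$ bits, on which the control simulates $M$. The system idles if the tape overflows, and it enters $\mathit{Acc}$ if $M$ accepts. ∎

A *refinement procedure* for an architecture is an algorithm that takes a system and a regular set $\mathit{Bad}$ of control words. It prints a finite or infinite list of fair regular transition systems, with explicit alphabets and automata.

- It is *sound* if, whenever a run of size $n$ visits $\mathit{Bad}$, every listed system has a fair path of size $n$.
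- It is *complete* if, whenever no run visits $\mathit{Bad}$, some listed system has no fair path.

The listed systems may have growing alphabets, and they need not follow the concrete system step by step. The procedure is not required to check them. In particular, the method of [10], combined with any algorithm that proposes predicates, gives a sound refinement procedure.

**Theorem 6.2 (Dichotomy).** *For every architecture, the following are equivalent.*

1. *The architecture is single-lane.*
2. *Every system over it has an exact regular abstraction.*
3. *It has a sound and complete refinement procedure.*

*Proof.* Assume (1). Theorem 5.4 gives (2). For (3), print the exact abstraction restricted to the traces that visit $\mathit{Bad}$, and apply Proposition 3.3.

Now assume that (1) fails. To refute (2), let $M$ count to $2^{n\lfloor\log\log n\rfloor}$ and then accept. Suppose that $S_M$ has an exact abstraction, given by a system with $c$ letters. For large $n$, it has a fair path of size $n$ that visits $\mathit{Acc}$. So it has an ultimately periodic fair path that does so within $c^n$ steps. By exactness, this gives a trace of $S_M$. For large $n$, that contradicts Lemma 6.1(1).

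To refute (3), fix a sound procedure. For a program $e$, let $M_e$ act as follows on input $1^n$. It runs $e$ for $\lfloor\log n\rfloor$ steps, and accepts if some system completely printed in that time has no fair path of size $n$.

Such a system has at most $\log n$ letters, so its words of length $n$ take $O(n\log\log n)$ bits. A fair lasso can be guessed in this space. By the Immerman–Szelepcsényi theorem [11, 19], the absence of a fair lasso can be verified nondeterministically in the same space. So Lemma 6.1 applies to $M_e$.

By Kleene's recursion theorem, there is a program $e$ that runs the given procedure on $S_{M_e}$ with $\mathit{Bad}=\mathit{Acc}$. Suppose that a run of size $n$ reaches $\mathit{Acc}$. Then some listed system has no fair path of size $n$, which contradicts soundness. So $S_{M_e}$ is safe.

If some listed system had no fair path, then $M_e$ would accept $1^n$ for all large $n$, and $S_{M_e}$ would reach $\mathit{Acc}$. Hence every listed system has a fair path, and the procedure is incomplete. ∎

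The restriction to comparisons is also needed in Theorem 5.4. With increments, decrements and zero tests, two cells simulate an arbitrary Turing machine, and the same proof applies.

### 6.2 Two regular systems suffice

Theorem 6.2 concerns regular systems that generate possible runs. Refutations of runs, in contrast, can be generated with one letter per position on every architecture.

**Theorem 6.3.** *Given a system $S$ over any architecture, one can compute a regular set $\mathcal R$ such that, for every regular set $\mathcal V$ of violating traces,*
$$\mathrm{Tr}(S)\cap\mathcal V=\emptyset\quad\Longleftrightarrow\quad\mathrm{Sk}(S)\cap\mathcal V\subseteq\mathcal R.$$

*Proof.* Regard each edge of $\Gamma^+$ as belonging to the step that reports it. We consider sets of arcs that use, in each step, at most one arc into and one arc out of each vertex. A finite set of this kind is a *flow from $u$ to $v$* if out-degree minus in-degree is $1$ at $u$, $-1$ at $v$, and $0$ elsewhere. It is a *circulation* if the difference is $0$ everywhere. Summing over the arcs shows that in any integer solution $p$, the difference $p(v)-p(u)$ is at least the number of strict arcs of such a flow.

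Let $\mathcal R$ consist of the traces that have one of the following certificates.

- (a) A circulation that contains a strict arc.
- (b) A division of the steps into finite blocks $B_0,B_1,\dots$, two vertices $u,v$ before the last row of $B_0$, and two sets $P,Q$ of arcs. For each $j\ge1$, the set $P$ has a strict arc in $B_j$, and the arcs of $P$ before $B_j$ together with those of $Q$ in $B_j$ form a flow from $u$ to $v$.
- (c) Only if $S$ has unique identifiers, a flow of equality arcs from one initial cell to another.

All degree conditions are local. Fairness ensures that the sets in (a) and (c) are finite, and that (b) has infinitely many blocks. So $\mathcal R$ is regular.

No trace of $S$ lies in $\mathcal R$. Certificate (a) gives $0\ge1$, certificate (b) gives $p(v)-p(u)\ge j-1$ for every $j$, and certificate (c) makes two identifiers equal.

We claim that every ultimately periodic trace in $\mathrm{Sk}(S)\setminus\mathcal R$ belongs to $\mathrm{Tr}(S)$. By (a), it has no strict cycle. Let $d(u,v)$ be the supremum of the numbers of strict arcs on ascending paths from $u$ to $v$, or $-\infty$ if there is no such path.

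Suppose that $d(u,v)=\infty$. Then simple paths from $u$ to $v$ have strict arcs in arbitrarily many different steps. Given such a path and a row $t$, record for each vertex of the row its in-degree minus its out-degree among the path's arcs in steps before $t$. There are finitely many possible records.

So some path has two rows $t<t'$, later than $u$, $v$ and the non-periodic prefix, with the following properties: they are congruent modulo the period, they have the same record, and a step between them has a strict arc. Split the arcs of this path at $t$ and $t'$ into $P_0$, $P_1$ and $P_2$. Then $P_0$, followed by any number of translates of $P_1$ and a translate of $P_2$, is a flow from $u$ to $v$.

Let $P$ be $P_0$ followed by infinitely many translates of $P_1$. End $B_0$ at row $t$. Give the later blocks a length that is a multiple of $t'-t$ and exceeds the duration of $P_2$. Let $Q$ have a translate of $P_2$ at the start of each later block. This is a certificate of type (b), a contradiction.

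Hence $d(u,v)<\infty$ for all $u,v$. Assign integers to the vertices one at a time, maintaining $p(y)-p(x)\ge d(x,y)$ for all assigned $x$ and $y$. A new vertex $v$ has finitely many lower and upper bounds. They are compatible, because $d(x,v)+d(v,y)\le d(x,y)$. This yields an integer solution. If unique identifiers are required, the absence of (c) puts the initial cells in distinct equality classes, and we perturb the solution as in Lemma 5.3. The claim follows.

If the inclusion holds, then no trace of $S$ is in $\mathcal V$, since none is in $\mathcal R$. If it fails, it fails at some size, where both sides are ω-regular. It then has an ultimately periodic counterexample, which is a trace of $S$ by the claim. ∎

## 7 Case studies

**Dijkstra's self-stabilizing algorithm.** In this ring protocol [6], a process $i>1$ with $a[i]\ne a[i-1]$ may copy $a[i-1]$. If $a[1]=a[n]$, process $1$ may increment its value modulo $k$, where $k\ge n\ge2$. A process that may move is *privileged*. Hong and Lin prove stabilization through four subgoals and supplied predicates.

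The increment is arithmetic, so we relax it. Add a control counter $c\in\{0,\dots,n-1\}$. When $a[1]=a[n]$, process $1$ may choose any larger value and set $c:=\min(c+1,n-1)$. If $c=n-1$, it may instead choose any smaller value and set $c:=0$. The relaxed system is single-lane. Taking $c=\min(a[1],n-1)$ shows that it contains the original runs for every $k\ge n$.

The relaxed system still stabilizes, by the usual argument. Some process is always privileged, and the others make only finitely many moves while process $1$ rests. So process $1$ moves infinitely often, and at some point it takes $n$ increasing values in succession. When it takes the first, the other cells hold at most $n-1$ values. One of the $n$ values is therefore absent from all other cells when process $1$ takes it. Process $1$ then waits until this value fills the ring, after which exactly one process is privileged at all times.

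By Theorem 5.4, the computed finite-alphabet system satisfies the full stabilization property, with no predicates or subgoals.

**Leader election.** In the algorithm of Dolev, Klawe and Rodeh [7], an active process compares its current identifier with the first one it receives in a phase, and that one with the second. It can keep the outcome of the first comparison in its control state, so one data cell per process suffices. With one-place channels, the process cells and channel cells alternate along a ring. Theorem 5.4 thus applies, including the assumption of unique identifiers, and with no bound on the number of rounds.

**Sorting and the Chang–Roberts algorithm.** The remaining models in [10] are comparison-based but not single-lane. The sorting programs move values between distant pointers. In the Chang–Roberts model, messages travel past stored identifiers. Theorem 6.3 applies to all of them. Individual properties may still be provable with predicates, as they are in [10], but Theorem 6.2 rules out a complete procedure for these architectures.

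## 8 Related work

Lahiri and Bryant [15] use indexed predicates to infer universally quantified invariants. Hong and Lin [10] use them to build string rewriting systems, and their framework is the setting of our question. Completeness results for finite abstraction, such as that of Kesten and Pnueli [14], derive an abstraction from an existing proof. Ours is computed from the system alone.

For a fixed number of integer variables, Demri and D'Souza [5] give ω-regular approximations that are exact on ultimately periodic words; see also [8]. Definition 3.2 takes this notion of exactness from them. Their construction records complete order types, so it does not give a fixed alphabet per array position. Aiswarya, Bollig and Gastin [1] also analyse ring algorithms through contradictory cycles in a diagram of the run. They obtain decidability by bounding the number of rounds.

The closest predecessors of Section 4 concern picture languages. Reinhardt [17] showed that tiling systems can recognize planar connectivity. Borchert and Reinhardt [2] did the same for acyclicity of finite grid graphs, whereas Kari and Moore [12] showed that acyclicity is not recognizable when crossings are allowed. The contrast between planar and crossing constraints is thus already present in those papers. Our certificates additionally handle equality edges, infinite runs on rings, integer solutions and unique identifiers. Lemma 4.1 is an infinite version of the correspondence between trees and matchings [13].

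The flows of Section 6.2 follow the zigzag automata of Bozga, Iosif and Lakhnech [4], which encode paths of difference constraints over a fixed set of variables. Farzan, Kincaid and Podelski [9] also reduce parameterized liveness to language inclusion, using automata over an infinite alphabet that are built from proofs of individual traces.

## 9 Concluding remarks

For comparison-based systems on translation-invariant architectures, regular abstraction with one letter per position can be made complete exactly when the architecture is single-lane. On those architectures, certificates replace the search for predicates. On all others, no such search can always succeed, but an exact reduction to trace inclusion remains available.

Several questions are left open. An exact abstraction of a correct system need not have a regular inductive invariant, and we have not implemented the constructions. It would be useful to know how existing model checkers behave on them, and whether regular simulations can establish the inclusions of Theorem 6.3 in practice. The classification also does not cover architectures without translation invariance. The simplest remaining case is a line in which one end process has several private data cells.
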